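# Exact Well-Posedness Conditions for Equilibrium Networks with Gradient Norm Preserving Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

An equilibrium network is well-posed if $z=\phi(Wz+b)$ has exactly one solution for every $b$. For GroupSort and Householder activations, Pauli et al. (2024) give a sufficient condition in the form of a semidefinite program (SDP). We determine the exact condition for every semialgebraic activation that preserves gradient norms. The network is well-posed with a Lipschitz solution map if and only if $\det(I-WJ)$ has one strict sign over the Jacobians $J$ of $\phi$ and their limits. This extends the P-matrix theorem and Robinson's homeomorphism theorem to activations with curved pieces, or with arbitrarily many pieces meeting along a face. It also gives the exact worst-case Lipschitz constant of the network. On zero-sum signals, FullSort on $n$ neurons tolerates weights up to $n-1$ times larger than the SDP accepts, and this factor is sharp. The test fails for activations that only nearly preserve gradient norms, and for those that preserve norms only in the forward direction. It also fails for general Lipschitz maps with orthogonal Jacobians, starting in dimension three.

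## 1 Introduction

Deep equilibrium models define their output through a fixed-point equation (Bai et al., 2019; El Ghaoui et al., 2021), and inverting a residual block leads to an equation of the same type (Behrmann et al., 2019). Any robustness analysis of such a model presupposes that this equation has a unique solution. Quadratic constraints give sufficient conditions for slope-restricted activations (Revay et al., 2020). Pauli et al. (2024, Appendix F.3) obtain corresponding conditions for GroupSort and Householder activations.

For ReLU, the exact condition is classical: the Jacobian determinants of the equation must agree in sign (Samelson et al., 1958). This is a special property of ReLU. In general, a nonsmooth map with positive Jacobian determinant can wind several times around a set of codimension two. The classical theory excludes winding when at most four affine pieces meet there. Sorting three numbers already brings six pieces together, and higher-order Householder activations bring together arbitrarily many.

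In this paper, we show that *gradient norm preservation* excludes winding, however many pieces meet. This property, introduced to make Lipschitz networks expressive, therefore yields an *inverse function theorem* that needs only the Jacobian determinant. We use it to characterize well-posedness, to compute exact Lipschitz constants, and to measure the conservatism of the SDP of Pauli et al. We also show by counterexamples that the hypotheses are sharp.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\sigma_{\min}$ for the smallest singular value, $\mathbf 1$ for the all-ones vector, and $e_i$ for the standard basis vectors. The Jacobian of $F$ is $DF$, and "a.e." refers to Lebesgue measure. The $k$-dimensional Hausdorff measure is $\mathcal H^k$.

## 2 Preliminaries

### 2.1 Well-posedness of equilibrium networks: A brief review

Let $\phi:\mathbb R^n\to\mathbb R^m$ and $W\in\mathbb R^{n\times m}$. We consider
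$$z=\phi(Wz+b).\tag{1}$$
The network is *well-posed* if (1) has exactly one solution $z(b)$ for every $b\in\mathbb R^n$. It then computes $x\mapsto W_o\,z(Ux+b)$ for given input and output weights $U,W_o$. The substitutions $u=Wz+b$ and $z=\phi(u)$ identify the solutions of (1) with those of
$$F(u):=u-W\phi(u)=b.\tag{2}$$
Thus well-posedness means that $F$ is bijective.

**Sufficient conditions from quadratic constraints.** For GroupSort, Pauli et al. show that all input and output increments satisfy $q(\Delta u,\Delta z)\ge0$, where
$$q(u,z)=\sum_i\Big[\lambda_i\big(\|u_i\|^2-\|z_i\|^2\big)+(\alpha_i\mathbf 1^\top u_i+\beta_i\mathbf 1^\top z_i)(\mathbf 1^\top u_i-\mathbf 1^\top z_i)\Big].$$
Here $i$ runs over the groups, $\lambda_i\ge0$, and $\alpha_i,\beta_i$ are free. They prove well-posedness when some such $q$ and some $\Pi\succ0$ satisfy
$$2z^\top\Pi(v-z)+q(Wz,v)<0\qquad\text{for all }(z,v)\ne0.\tag{3}$$
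Noori et al. (2024) describe complete sets of quadratic constraints for ReLU, MaxMin and Householder activations through copositivity.

**Exact conditions for polyhedral projections.** For ReLU, (1) is well-posed if and only if $I-W$ is a P-matrix (Samelson et al., 1958; see also Nozari & Cortés, 2018). Robinson (1992) generalized this to the projection onto any convex polyhedron $\mathcal C$. The map
$$u\mapsto M\operatorname{proj}_{\mathcal C}(u)+u-\operatorname{proj}_{\mathcal C}(u)\tag{4}$$
is a homeomorphism if and only if the determinants of its pieces have one strict sign. Kuhn & Löwen (1987) prove the same equivalence for piecewise affine maps in which at most four cells share each face of codimension two. This covers (4); see Scholtes (2012). It also covers MaxMin, but not GroupSort with larger groups.

**General nonsmooth maps.** Clarke (1976) requires the whole convex hull of the limiting Jacobians to be nonsingular. Degree-theoretic inverse theorems take local degree $\pm1$ as a hypothesis (Pang & Ralph, 1996). Ouyang & Milzarek (2026) use degree theory to pass from metric regularity to local invertibility for definable prox-regular subdifferentials, under a second-order criterion. Our maps need not have any subdifferential structure.

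### 2.2 Gradient norm preserving activations

A Lipschitz map $\phi:\mathbb R^n\to\mathbb R^m$ is *gradient norm preserving* (GNP) if
$$D\phi(u)\,D\phi(u)^\top=I_m\quad\text{a.e.}\tag{5}$$
Equivalently, backpropagation through $\phi$ preserves the norm of every vector. Examples are the absolute value, GroupSort (Anil et al., 2019), Householder activations of every order (Singla et al., 2022), and max or $\ell_2$ pooling over disjoint windows. A network composed of these maps and of weights with orthonormal rows is again GNP. So is $2\operatorname{proj}_{\mathcal C}-\mathrm{id}$ for a convex polyhedron $\mathcal C$, because the Jacobians of $\operatorname{proj}_{\mathcal C}$ are orthogonal projections.

We call a set or map *tame* if it is definable in a fixed o-minimal structure on the real field (van den Dries & Miller, 1996). The reader may substitute "semialgebraic", which covers all the examples above. The wider notion also admits tanh and sigmoid.

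For a tame Lipschitz map $\phi$, let $\mathcal R$ be the largest open set on which $\phi$ is $C^1$. Its complement is a tame null set. We define the compact set
$$\mathcal J(\phi)=\operatorname{closure}\{D\phi(u):u\in\mathcal R\}.$$
If $\phi$ is piecewise affine, which here means with finitely many pieces, then $\mathcal J(\phi)$ lists the linear parts of its full-dimensional pieces.

## 3 Motivation and Problem Statement

**Motivating example.** Let $\phi$ be FullSort on $\mathbb R^n$, with $n\ge2$. Let $w$ be the unit vector in the direction $e_1-\mathbf 1/n$, and set
$$W_t=-t\,ww^\top,\qquad t\ge0.\tag{6}$$
We will see that (3) holds only for $t<1$. However, (1) reduces to the scalar equation $y-w^\top\phi(b-tyw)=0$ for $y=w^\top z$. The slopes of its left side are
$$1+t\,w^\top Pw\in\Big\{1+t,\ 1-\frac{t}{n-1}\Big\},\tag{7}$$
where $P$ is a permutation matrix. Hence the network is well-posed for all $t<n-1$. The numbers (7) are exactly the determinants $\det(I-W_tP)$.

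Determinants alone do not suffice in general. Identify $\mathbb R^2$ with $\mathbb C$ and take
$$\phi(u)=u-\varepsilon\,u^2/|u|,\qquad \phi(0)=0,\qquad W=I.\tag{8}$$
Then $F(re^{i\theta})=\varepsilon re^{2i\theta}$ has Jacobian determinant $2\varepsilon^2$ away from the origin, yet every $b\neq0$ has two equilibria. The singular values of $D\phi$ lie within $2\varepsilon$ of one, so this activation is arbitrarily close to satisfying (5).

**Problem statement.** We ask whether the sign of $\det(I-WJ)$ on $\mathcal J(\phi)$ decides well-posedness when (5) holds exactly.

## 4 Main Results: A Determinant Test for GNP Activations

Appendix A states the published results that we use, and Appendix B contains the complete proofs.

### 4.1 An inverse function theorem

We begin in the plane, where tameness is unnecessary.

**Lemma 1.** *Let $\chi:\mathbb R^2\to\mathbb R^2$ be Lipschitz, with $D\chi\,D\chi^\top=\Sigma$ a.e. for a constant matrix $\Sigma$. Let $A\in\mathbb R^{2\times2}$ and $f(s)=As+\chi(s)$. If $\det Df\ge\delta>0$ a.e., then $f$ is injective.*

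Our main theorem carries this to all dimensions and allows a nonlinear interconnection.

**Theorem 1.** *Let $\phi:\mathbb R^n\to\mathbb R^m$ be tame and GNP. Let $G:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ be tame and $C^1$, set $F(u)=G(u,\phi(u))$, and let $\delta>0$.*

*(a) If $\det DF\ge\delta$ a.e. on an open set $\Omega$, then $F$ is a local homeomorphism on $\Omega$ with Lipschitz local inverses.*

*(b) If $\det DF\ge\delta$ a.e. on $\mathbb R^n$ and $F$ is Lipschitz, then $F$ is a bijection of $\mathbb R^n$ with a Lipschitz inverse.*

*Both statements also hold with $\det DF\le-\delta$.*

**Proof sketch.** If $F$ fails to be locally injective somewhere, then it fails on a set of dimension at least $n-2$. We magnify $F$ at a generic point of that set. In the limit, $\phi$ is linear along $n-2$ directions, with a constant Jacobian block $\Lambda$. By (5), the remaining two columns $K$ of its Jacobian satisfy $KK^\top=I-\Lambda\Lambda^\top$, which is constant. Lemma 1 makes the limit of $F$ injective. This contradicts the fact that the local degree at the chosen point is at least two. ∎

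Reduction to codimension two is also the idea behind the theorem of Kuhn & Löwen. The new ingredient is Lemma 1, which replaces their bound on the number of cells.

**Relation to earlier inverse theorems.** The choice $\phi=2\operatorname{proj}_{\mathcal C}-\mathrm{id}$ with linear $G$ recovers the sufficiency in Robinson's theorem. Clarke's condition can already fail in this case. For example, take the cone $\mathcal C$ generated by $(\pm1,2)$ and $M=\left[\begin{smallmatrix}5&5/2\\-5/2&-1\end{smallmatrix}\right]$. The four Jacobians of (4) have determinants $1,\frac54,\frac15,\frac15$, but the average of the last two has determinant $-\frac2{25}$.

**Stable existence implies local uniqueness.** Dontchev & Rockafellar (1996) showed that metric regularity implies strong regularity for polyhedral variational inequalities. Theorem 1 gives the same implication for our class.

**Corollary 1.** *Let $F=G(\cdot,\phi(\cdot))$ be as in Theorem 1, let $\Omega$ be an open ball, and let $c>0$. Suppose $F(B(u,r))\supseteq B(F(u),cr)$ for every ball $B(u,r)\subseteq\Omega$. Then $F$ has a Lipschitz local inverse at every point of $\Omega$.*

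### 4.2 Well-posedness and exact Lipschitz constants

We state the next result for linear transformations of GNP maps. This includes all GNP activations, as well as ReLU, leaky ReLU and all polyhedral projections.

**Theorem 2.** *Let $\phi(u)=C_0u+C_1\psi(u)$, where $C_0,C_1$ are matrices and $\psi$ is tame and GNP. The following are equivalent.*

*(i) The network (1) is well-posed and $b\mapsto z(b)$ is Lipschitz.*

*(ii) The numbers $\det(I-WJ)$, $J\in\mathcal J(\phi)$, are all positive or all negative.*

*If $\phi$ is piecewise affine, they are also equivalent to:*

*(iii) Equation (1) has at most one solution for every $b$.*

*Under these conditions, for any input and output norms and the induced norm $\|\cdot\|_{\rm op}$,*
$$\sup_b\ \operatorname{Lip}\big(x\mapsto W_o\,z(Ux+b)\big)=\max_{J\in\mathcal J(\phi)}\big\|W_oJ(I-WJ)^{-1}U\big\|_{\rm op}.\tag{9}$$

**Enumeration of activation patterns.** The right side of (9) is the implicit counterpart of the formal global Lipschitz constant, which Pauli et al. use as a benchmark for feedforward networks. For GroupSort and Householder activations, one enumeration of the patterns therefore decides well-posedness and returns the best bound that is valid for all biases.

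**Deep blocks.** The map $\phi$ may itself be a GNP network of any depth. In that case $\mathcal J(\phi)$ involves only the activation patterns that occur. By (2), the theorem also characterizes when the residual block $u\mapsto u-W\phi(u)$ has a Lipschitz inverse, with no restriction on $\|W\|$.

### 4.3 GroupSort: From sum preservation to majorization

A vector $x$ is *majorized* by $y$ if their entries have the same sum and, for each $p$, the $p$ largest entries of $x$ sum to at most the $p$ largest entries of $y$. We write $x\prec_{\rm g}y$ when this holds in every group. The relation implies both properties used in $q$, namely equal group sums and ordered group norms. Unlike those two properties, it loses nothing about well-posedness.

**Theorem 3.** *Let $\phi$ be GroupSort on $\mathbb R^n$. The following are equivalent.*

*(i) The network (1) is well-posed.*

*(ii) The determinant $\det(I-WP)$ has one strict sign over all permutation matrices $P$ that map each group to itself.*

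*(iii) No $z\ne0$ satisfies $z\prec_{\rm g}Wz$.*

*Suppose further that $\phi$ is FullSort, $n\ge2$, and $W\mathbf 1=W^\top\mathbf 1=0$. Then (3) is feasible if and only if $\|W\|<1$. In contrast, the norms of the well-posed matrices $W$ of this form fill exactly the interval $[0,n-1)$.*

For sorting, the uniqueness part follows from classical majorization theory, as the proof shows. That argument relies on the permutation group, whereas Theorem 1 assumes no symmetry.

### 4.4 Sharpness of the assumptions

Example (8) shows that (5) cannot be weakened to an approximate identity. We now show that the order of the factors in (5) matters, and that tameness cannot be dropped.

**Theorem 4.** *In each of the following classes there is an activation $\phi$, together with a matrix $W$, such that $\det(I-WD\phi)\ge1$ a.e. but (1) has at least two solutions for some $b$:*

*(a) semialgebraic Lipschitz maps $\phi:\mathbb R^2\to\mathbb R^3$ with $D\phi^\top D\phi=I_2$ a.e.;*

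*(b) GNP maps $\phi:\mathbb R^3\to\mathbb R^3$.*

*No such example exists among GNP maps on $\mathbb R$ or $\mathbb R^2$.*

The map in (b) is built by convex integration and uses infinitely many folds. By Theorem 2, no construction with finitely many affine pieces can achieve the same.

## 5 Worked Example

We return to (6), with $U=w$ and $W_o=w^\top$. For $c=w^\top Pw$, the matrix in (9) is the scalar $c/(1+tc)$. The exact worst-case Lipschitz constant is therefore
$$\max\Big\{\frac1{1+t},\ \frac1{n-1-t}\Big\},\qquad 0\le t<n-1.$$
The Lipschitz SDP of Pauli et al. gives $1/(1-t)$ for $t<1$ and is infeasible otherwise (Appendix B.7). The following table evaluates these formulas for $n=8$.

| $t$ | $0.5$ | $0.9$ | $3$ | $6$ | $7$ |
|---|---|---|---|---|---|
| SDP bound | $2$ | $10$ | infeasible | infeasible | infeasible |
| Exact constant | $2/3$ | $10/19$ | $1/4$ | $1$ | ill-posed |

**Limitations.** The determinant test can involve exponentially many patterns. An efficient exact test is unlikely, since MaxMin networks contain ReLU networks and recognizing P-matrices is co-NP-complete (Coxson, 1994). Our results also do not assert convergence of a particular equilibrium solver. Condition (3) does guarantee convergence of the flow $\dot z=-z+\phi(Wz+b)$.

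## 6 Conclusion

For tame gradient norm preserving activations, the Jacobian determinant decides whether an equilibrium network is well-posed with a Lipschitz solution map. This places GroupSort, Householder activations, pooling layers and deep orthogonal blocks under the same exact criterion as ReLU. The criterion quantifies the conservatism of the existing SDP, and for GroupSort it identifies majorization as the property that tighter tractable conditions should approximate.

## A Results from the Literature

**(A1) Tame geometry** (van den Dries & Miller, 1996). Sets defined from tame sets by first-order formulas are tame. Every tame set is a finite union of $C^1$ manifolds. In particular, a tame null subset of $\mathbb R$ is finite. A bounded tame function on $(0,\varepsilon)$ has a limit at $0$.

**(A2) Projection formula** (Bolte et al., 2007, Corollary 9). For a tame Lipschitz function $g:\mathbb R^n\to\mathbb R$, there is a finite partition of $\mathbb R^n$ into tame $C^1$ manifolds with the following property. If $u$ lies in the manifold $X$, then all limits of gradients $\nabla g(u_k)$ with $u_k\to u$ have the same orthogonal projection onto $T_uX$.

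**(A3) Quasiregular maps** (Reshetnyak's theorem and Martio et al., 1971; see Rickman, 1993, Sections I.4 and III.5). Let $\Omega\subseteq\mathbb R^n$ be a domain, $n\ge2$, and let $F:\Omega\to\mathbb R^n$ be Lipschitz with $\det DF\ge\delta>0$ a.e. Such a map is nonconstant and quasiregular. It is open and has discrete fibers. Let $\mathcal B$ be the set where $F$ is not a local homeomorphism. The local degree of $F$ is at least two at every point of $\mathcal B$. If $\mathcal B\neq\emptyset$, then $\mathcal H^{n-2}(F(\mathcal B))>0$.

**(A4) Degree and lifting.** A continuous injection $\mathbb R^n\to\mathbb R^n$ has the same local degree, $+1$ or $-1$, at every point. At a regular $C^1$ point, this degree is the sign of the Jacobian determinant. A local homeomorphism $\mathbb R^n\to\mathbb R^n$ is a homeomorphism onto $\mathbb R^n$ if every line segment lifts from every preimage of its starting point (Plastock, 1974).

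**(A5) Tame open maps** (Dinh & Pham, 2021). The Jacobian determinant of a tame continuous open map from an open ball of $\mathbb R^n$ to $\mathbb R^n$ does not change sign on the set where the map is differentiable. We use this only for Corollary 1.

**(A6) Majorization.** The vector $\operatorname{sort}(u)-\operatorname{sort}(u')$ is majorized by $u-u'$. This is Lidskii's theorem for diagonal matrices (Bhatia, 1997, Section III.4). If $x$ is majorized by $y$, then $x=T_1\cdots T_ry$ with
$$T_j=I-\theta_j(e_{a_j}-e_{b_j})(e_{a_j}-e_{b_j})^\top,\qquad\theta_j\in[0,1].$$
This is the Hardy–Littlewood–Pólya lemma (Marshall et al., 2011, Lemma 2.B.1).

**(A7) Convex integration** (a special case of Müller & Šverák, 2003, Theorem 3.2, going back to Gromov, 1986). To *split* a matrix means to replace it by the endpoints of a segment that contains it and has a rank-one direction. Let $\mathcal K$ be a compact set of matrices. Let $\mathcal U_1,\mathcal U_2,\dots$ be open sets with $\sup_{J\in\mathcal U_i}\operatorname{dist}(J,\mathcal K)\to0$. Assume that finitely many splittings turn each matrix in $\mathcal U_i$ into matrices in $\mathcal U_{i+1}$.

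Let $\Omega$ be bounded and open, let $v$ be $C^1$ on $\Omega$ with $Dv\in\mathcal U_1$, and let $\epsilon:\Omega\to(0,\infty)$ be continuous. Then there is a Lipschitz map $\phi$ on $\Omega$ with $D\phi\in\mathcal K$ a.e. and $\|\phi-v\|<\epsilon$ pointwise.

## B Technical Proofs of Main Results

### B.1 Proof of Lemma 1

Let $\ell$ be the Lipschitz constant of $f$. Then $\sigma_{\min}(Df)\ge\delta/\ell$ a.e. We distinguish two cases.

*Case 1: some unit vector $c$ satisfies $\|A^\top c\|^2\ge c^\top\Sigma c$.* Put $a=A^\top c$ and $g=\nabla(c^\top f)$. Almost everywhere,
$$\|g-a\|^2=\|D\chi^\top c\|^2=c^\top\Sigma c\le\|a\|^2.$$
Consequently,
$$2a^\top g=\|g\|^2+\|a\|^2-\|g-a\|^2\ge\|g\|^2\ge(\delta/\ell)^2.$$
In particular, $a\ne0$. Rotate the target so that $c=e_1$ and the domain so that $a/\|a\|=e_1$. This leaves the determinant unchanged and gives $\partial_1f_1\ge\gamma$ a.e., for some $\gamma>0$.

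We finish by eliminating one variable, as in classical univalence arguments (cf. Gale & Nikaidô, 1965). The function $f_1$ increases at rate at least $\gamma$ on almost every horizontal line, and hence on every such line by continuity. Therefore $\Theta(s)=(f_1(s),s_2)$ is a bi-Lipschitz bijection of $\mathbb R^2$. Write $f\circ\Theta^{-1}(p,r)=(p,k(p,r))$. The function $k$ is Lipschitz, and the chain rule gives
$$\partial_rk=\frac{\det Df}{\partial_1f_1}\circ\Theta^{-1}\ge\frac\delta\ell\quad\text{a.e.}$$
By the same continuity argument, $k(p,\cdot)$ is strictly increasing for every $p$. Thus $f$ is injective.

*Case 2: $AA^\top\prec\Sigma$.* Then $\Sigma$ is invertible, $Q=\Sigma^{-1/2}D\chi$ is orthogonal a.e., and $C=\Sigma^{-1/2}A$ satisfies $\|C\|<1$. The matrices $Q+\tau C$, $0\le\tau\le1$, are all nonsingular. Hence $\det Q$ has the sign of
$$\det(Q+C)=\det(\Sigma^{-1/2})\det Df>0.$$
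So $Q$ is a rotation a.e., and the Lipschitz map $\Sigma^{-1/2}\chi$ satisfies the Cauchy–Riemann equations. It is holomorphic by Weyl's lemma. Its derivative has modulus one and is therefore constant. Thus $f$ is affine with positive determinant, and it is injective. ∎

### B.2 Proof of Theorem 1

Changing the sign of one component of $G$ reduces the case $\det DF\le-\delta$ to $\det DF\ge\delta$. For $n=1$, both claims follow by integrating $F'\ge\delta$. So let $n\ge2$.

For (a), we may take $\Omega$ to be a ball, on which $F$ has some Lipschitz constant $\ell$. By continuity, (5) and $\det DF\ge\delta$ hold at every point of $\mathcal R\cap\Omega$. Suppose that the set $\mathcal B$ in (A3) is nonempty.

*Step 1: choice of a point.* Since $F$ is open, $\mathcal B$ consists of the points with no neighborhood on which $F$ is injective. Thus $\mathcal B$ is tame. Since $F$ is Lipschitz, (A3) gives $\mathcal H^{n-2}(\mathcal B)>0$.

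Apply (A2) to each component $\phi_j$. This divides $\mathcal B$ into finitely many tame sets $\mathcal B\cap X_1\cap\dots\cap X_m$, where $X_j$ belongs to the partition for $\phi_j$. One of them has positive $\mathcal H^{n-2}$ measure. By (A1), it contains a $C^1$ manifold of dimension $n-2$.

Choose a point $u_0$ of this manifold, and let $L$ be its tangent space there. We have $L\subseteq T_{u_0}X_j$ for every $j$. By (A2), all limits of $D\phi(u)$ as $u\to u_0$ within $\mathcal R$ have the same restriction $\Lambda$ to $L$.

*Step 2: magnification.* For $t>0$, define
$$\phi^t(h)=\frac{\phi(u_0+th)-\phi(u_0)}t,\qquad F^t(h)=\frac{F(u_0+th)-F(u_0)}t.$$
The maps $\phi^t$ are 1-Lipschitz and vanish at $0$. By (A1), they converge pointwise as $t\downarrow0$, and hence locally uniformly, to a Lipschitz map $\phi^0$. With $[A\ \ B]=DG(u_0,\phi(u_0))$, it follows that $F^t$ converges locally uniformly to
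$$F^0(h)=Ah+B\phi^0(h).$$

The Jacobians converge as well. By Fubini's theorem in polar coordinates, the set $\{t>0:u_0+th\notin\mathcal R\}$ is null for almost every $h$. Being tame, it is then finite. For such $h$, (A1) gives a limit
$$J(h)=\lim_{t\downarrow0}D\phi(u_0+th)=\lim_{t\downarrow0}D\phi^t(h).$$
Dominated convergence identifies $J$ as the distributional derivative of $\phi^0$. Thus $D\phi^0=J$ a.e., and passing to the limit yields
$$JJ^\top=I_m,\qquad J|_L=\Lambda,\qquad\det(A+BJ)\ge\delta\quad\text{a.e.}$$

*Step 3: reduction to the plane.* Choose positively oriented orthonormal coordinates $h=(v,s)\in L\times L^\perp\cong\mathbb R^{n-2}\times\mathbb R^2$. Since $\phi^0$ is Lipschitz and $D_v\phi^0=\Lambda$ a.e., we can write
$$\phi^0(v,s)=\Lambda v+\zeta(s),\qquad D\zeta\,D\zeta^\top=I_m-\Lambda\Lambda^\top\quad\text{a.e.}$$
Partition $A=[A_1\ \ A_2]$ accordingly and put $N=A_1+B\Lambda$. Then
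$$F^0(v,s)=Nv+A_2s+B\zeta(s).$$
The matrix $N$ has rank $n-2$, because $DF^0$ is nonsingular a.e. Choose $R$ with $\det R>0$ and $RN=\left[\begin{smallmatrix}I\\0\end{smallmatrix}\right]$, and let $R_2$ consist of its last two rows. Then, for some Lipschitz map $g$,
$$RF^0(v,s)=\big(v+g(s),\,f(s)\big),\qquad f(s)=R_2A_2s+R_2B\zeta(s).$$
We have $\det Df\ge\delta\det R$ a.e. Moreover, for $\chi=R_2B\zeta$, the product $D\chi\,D\chi^\top$ is constant a.e. By Lemma 1, $f$ is injective. Hence so is $F^0$.

*Step 4: the contradiction.* Let $\mathbb B$ be the open unit ball. Since $F^0$ is injective and $F^0(0)=0$, it does not vanish on $\partial\mathbb B$, and $\deg(F^0,\mathbb B,0)=\pm1$. Uniform convergence gives $\deg(F^t,\mathbb B,0)=\pm1$ for all small $t$. For small $t$, this is the local degree of $F$ at $u_0$, which is at least two by (A3). Therefore $\mathcal B=\emptyset$.

*Step 5: the local inverses are Lipschitz.* Restrict $F$ to a small ball on which it is injective, and let $H$ be its inverse on a ball $V$ in the image. The set $Z=F(\Omega\setminus\mathcal R)$ is tame and null. At every point of $V\setminus Z$, the map $H$ is differentiable with
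$$\|DH\|\le\ell^{n-1}/\delta.$$
For almost every pair of points of $V$, the joining segment meets $Z$ in a set of length zero, and hence in a finite set. The mean value inequality gives the Lipschitz bound $\ell^{n-1}/\delta$ for these pairs. Continuity extends it to all pairs. This proves (a).

*Step 6: global invertibility.* In (b), the constant $\ell^{n-1}/\delta$ is valid for all local inverses. A lift of a line segment over a parameter interval $[0,a)$ is therefore Lipschitz, so it has a limit at $a$. A local inverse at that limit continues the lift. Thus all segments lift, and $F$ is a homeomorphism onto $\mathbb R^n$ by (A4). Its inverse is locally Lipschitz with a uniform constant, hence Lipschitz. ∎

### B.3 Proof of Corollary 1

At a point of $\mathcal R\cap\Omega$, letting $r\downarrow0$ in the assumed inclusion gives $\sigma_{\min}(DF)\ge c$. Hence $|\det DF|\ge c^n$ there. The map $F$ is open on $\Omega$, so the sign of the determinant is constant by (A5). Theorem 1(a) now applies. ∎

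### B.4 Proof of Theorem 2

The map (2) is Lipschitz and equals $(I-WC_0)u-WC_1\psi(u)$, so it has the form required in Theorem 1.

*(ii) implies (i).* Since $\mathcal J(\phi)$ is compact, the determinants are bounded away from zero. By Theorem 1(b), $F$ has a Lipschitz inverse. Hence $z(b)=\phi(F^{-1}(b))$ is the unique solution and is Lipschitz in $b$.

*(i) implies (ii).* The inverse $F^{-1}(b)=Wz(b)+b$ has some Lipschitz constant $c$. Thus $|\det DF|\ge c^{-n}$ on $\mathcal R$. The sign is constant by (A4). Both properties pass to the closure $\mathcal J(\phi)$.

*The piecewise affine case.* Clearly (i) implies (iii). If (iii) holds, then $F$ is injective, so its linear part on every full-dimensional piece is nonsingular. The determinants have a common sign by (A4), which is (ii).

*Formula (9).* For $u\in\mathcal R$ and $J=D\phi(u)$, the solution map is $C^1$ near $F(u)$, with derivative $J(I-WJ)^{-1}$ at that point. Take $b=F(u)$ and differentiate at $x=0$. Passing to the closure shows that the left side of (9) is at least the right side.

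Conversely, fix $x,x'$. The set $F(\mathbb R^n\setminus\mathcal R)$ is null. By Fubini's theorem, for almost every $b$, the point $U(x+\tau(x'-x))+b$ avoids this set for almost every $\tau\in[0,1]$. Integrating the derivative in $\tau$ bounds the output difference by the right side of (9) times the input difference. By continuity, this holds for every $b$. ∎

### B.5 Proof of Theorem 3

The set $\mathcal J(\phi)$ consists of the permutation matrices in (ii). Hence (i) and (ii) are equivalent by Theorem 2.

*(iii) implies (i).* If $z,z'$ solve (1) for the same $b$, then (A6) gives $z-z'\prec_{\rm g}W(z-z')$. Thus $z=z'$, and Theorem 2 gives well-posedness.

*(ii) implies (iii).* Suppose $0\ne z\prec_{\rm g}Wz$. Applying (A6) in each group gives $z=T_1\cdots T_rWz$, so
$$\det(I-T_1\cdots T_rW)=0.$$
This determinant is affine in each $\theta_j$, because $\theta_j$ multiplies a matrix of rank at most one. It is therefore a convex combination of its values at $\theta\in\{0,1\}^r$. Each such value has the form $\det(I-PW)=\det(I-WP)$, with $P$ as in (ii). This contradicts (ii).

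Now let $\phi$ be FullSort and $W\mathbf 1=W^\top\mathbf 1=0$.

*Feasibility of (3).* Choosing $v=z\perp\mathbf 1$, $z\neq0$, in (3) gives $\lambda(\|Wz\|^2-\|z\|^2)<0$. This forces $\|W\|<1$. Conversely, choose $\Pi=I$, $\lambda=1$ and $\alpha=\beta=0$. The left side of (3) becomes
$$\|Wz\|^2-\|z\|^2-\|z-v\|^2,$$
which is negative definite when $\|W\|<1$.

*Norms of well-posed matrices.* Example (6) attains every value in $[0,n-1)$. Suppose instead that $\|W\|\ge n-1$. Choose a unit vector $z\perp\mathbf 1$ such that $y=Wz$ has norm at least $n-1$. We show that $y$ majorizes $z$.

For $1\le p<n$, set $\omega_p=e_1+\dots+e_p-\frac pn\mathbf 1$. For $p\le r$, we have $\omega_p^\top\omega_r=p(n-r)/n$, and therefore
$$\frac{\omega_p^\top\omega_r}{\|\omega_p\|\,\|\omega_r\|}=\sqrt{\frac{p(n-r)}{r(n-p)}}\ge\frac1{n-1}.$$
Since $y$ has zero sum, its decreasing rearrangement is $y^\downarrow=\sum_ra_r\omega_r$, with $a_r=y^\downarrow_r-y^\downarrow_{r+1}\ge0$. It follows that
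$$\omega_p^\top y^\downarrow\ge\frac{\|\omega_p\|}{n-1}\sum_ra_r\|\omega_r\|\ge\frac{\|\omega_p\|\,\|y\|}{n-1}\ge\|\omega_p\|\ge\omega_p^\top z^\downarrow.$$
The two ends are the sums of the $p$ largest entries of $y$ and of $z$. Hence $z\prec_{\rm g}Wz$, and the network is not well-posed. ∎

### B.6 Proof of Theorem 4

We first record an observation. If a $2\times2$ matrix $Y$ has $\det Y>0$ and $\sigma_{\min}(Y)\ge\frac14$, then $\sigma_{\min}(\tau I+8Y)\ge1$ for $0\le\tau\le1$. The determinant cannot change sign along this path, so
$$\det(I+8Y)\ge1.\tag{10}$$

**Part (a).** Define the semialgebraic Lipschitz map
$$\kappa(r\cos\theta,r\sin\theta)=\tfrac r2\big(\cos2\theta,\ \sin2\theta,\ \sqrt3\big).$$
The vectors $\partial_r\kappa$ and $r^{-1}\partial_\theta\kappa$ are orthonormal, so $D\kappa^\top D\kappa=I_2$ away from the origin. The upper $2\times2$ block of $D\kappa$ has positive determinant and singular values $\frac12$ and $1$.

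Take $\phi=\kappa$ and $W=-8[I_2\ \ 0]$. Then (10) gives the determinant bound. However, $F(s,0)=(s+4|s|,0)$ is not injective in $s$.

**Part (b).** We fold a slightly shrunken copy of $\kappa$ in directions nearly parallel to a third axis. The folds make the Jacobian orthogonal while changing its upper-left block very little.

For $J\in\mathbb R^{3\times3}$, let $Y(J)$ be its upper-left $2\times2$ block, and define
$$\mu(J)=\operatorname{sign}(\det Y(J))\,\sigma_{\min}(Y(J)),\qquad E(J)=I-J^\top J.$$
The number $\mu(J)$ is the signed distance from $Y(J)$ to the singular matrices. Hence
$$|\mu(J)-\mu(J')|\le\|Y(J)-Y(J')\|.$$
Put $\Gamma=\operatorname{diag}(1,1,0)$ and $\eta_i=2^{-i-6}$. Let $\mathcal K$ be the compact set of orthogonal matrices with $\mu\ge\frac14$. Let $\mathcal U_i$ be the open set of matrices satisfying
$$E(J)\succ0,\qquad\operatorname{tr}E(J)<\tfrac2i,\qquad\operatorname{tr}(\Gamma E(J))<\eta_i^2\operatorname{tr}E(J),\qquad\mu(J)>\tfrac14+16\eta_i.$$
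These sets are uniformly bounded, and every limit point of a sequence $J_i\in\mathcal U_i$ lies in $\mathcal K$. This gives the distance condition in (A7). To verify the splitting condition, fix $J\in\mathcal U_i$.

*Step 1: decomposing the defect.* Set $E'=\varepsilon\operatorname{diag}(\eta_{i+1}^2/2,\eta_{i+1}^2/2,1)$ and $H=E(J)-E'$. For small $\varepsilon>0$, the matrix $E'$ satisfies the first three conditions imposed on $E$ in $\mathcal U_{i+1}$. We also have $H\succ0$ and $\operatorname{tr}(\Gamma H)<\eta_i^2\operatorname{tr}H$.

Let $q_1,q_2,q_3$ be an orthonormal eigenbasis of $S=H^{1/2}(\Gamma-\eta_i^2I)H^{1/2}$. Let $h_1,\dots,h_4$ be the four vectors $\frac12H^{1/2}(q_1\pm q_2\pm q_3)$. Then
$$\sum_{j=1}^4h_jh_j^\top=H,\qquad\|\Gamma h_j\|^2-\eta_i^2\|h_j\|^2=\tfrac14\operatorname{tr}S<0.$$

*Step 2: one splitting.* Let $h$ be one of these vectors, and let $M$ satisfy $M^\top M+hh^\top\preceq I$. Choose a unit vector $a$ orthogonal to $M(h^\perp)$, which has dimension at most two. Then $M^\top a=\beta h$ for some $\beta\in\mathbb R$, and
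$$(M+\tau ah^\top)^\top(M+\tau ah^\top)=M^\top M+(\tau^2+2\beta\tau)hh^\top.$$
The roots $\tau_\pm$ of $\tau^2+2\beta\tau=1$ have opposite signs. Thus $M$ splits into $M_\pm=M+\tau_\pm ah^\top$, with
$$M_\pm^\top M_\pm=M^\top M+hh^\top.$$
Both $M$ and $M_\pm$ have norm at most one, so $|\tau_\pm|\,\|h\|\le2$. Consequently,
$$\|Y(M_\pm)-Y(M)\|\le|\tau_\pm|\,\|\Gamma h\|\le2\eta_i.$$

*Step 3: four rounds.* Starting from $J$, split every current matrix using $h_1$, then $h_2$, $h_3$ and $h_4$. Step 2 applies throughout, since $J^\top J+H=I-E'\preceq I$. Each final matrix $J'$ satisfies $E(J')=E'$ and
$$\mu(J')>\tfrac14+16\eta_i-8\eta_i=\tfrac14+16\eta_{i+1}.$$
Hence $J'\in\mathcal U_{i+1}$, as (A7) requires.

*Step 4: the activation.* Let $v(u_1,u_2,u_3)=c\,\kappa(u_1,u_2)$. Off the third axis,
$$E(Dv)=\operatorname{diag}(1-c^2,1-c^2,1),\qquad\mu(Dv)=c/2.$$
Thus $Dv\in\mathcal U_1$ there if $c\in(\frac34,1)$ is close enough to one.

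The third axis meets no open cube $Q$ of the integer grid. Apply (A7) on each such cube with $\epsilon=\operatorname{dist}(\cdot,\partial Q)$. The resulting maps are 1-Lipschitz, because their Jacobians are orthogonal and $Q$ is convex. They extend continuously by $v$ to $\partial Q$. They therefore join to a 1-Lipschitz map $\phi:\mathbb R^3\to\mathbb R^3$ that equals $v$ on the grid planes and has $D\phi\in\mathcal K$ a.e. In particular, $\phi$ is GNP.

Take $W=-8\Gamma$. By (10),
$$\det(I-WD\phi)=\det\big(I_2+8Y(D\phi)\big)\ge1\quad\text{a.e.}$$
The first axis lies in a grid plane, so $F(s,0,0)=(s+4c|s|,0,0)$. Since $4c>1$, the map $F$ is not injective.

**Dimensions one and two.** For $n=1$, the bound $F'\ge1$ a.e. implies injectivity. For $n=2$, apply Lemma 1 with $A=I$, $\chi=-W\phi$ and $\Sigma=WW^\top$. ∎

### B.7 The SDP bound in Section 5

The SDP of Pauli et al. certifies the bound $\sqrt\rho$ when, for some $q$,
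$$\|W_oz\|^2-\rho\|x\|^2+q(Wz+Ux,z)\le0\quad\text{for all }z,x.$$
In our example, take $z=w$ and $x=t-1$. Then $Wz+Ux=-w$, and $q(-w,w)=0$ for every choice of multipliers. Hence $\rho(1-t)^2\ge1$.

For $t\ge1$, the choice $z=w$, $x=0$ gives $1+\lambda(t^2-1)\le0$, which is impossible. For $t<1$, convexity gives $(x-ty)^2\le x^2/(1-t)+ty^2$, where $y=w^\top z$. Since $y^2\le\|z\|^2$, the choice $\lambda=1/(1-t)$, $\alpha=\beta=0$ and $\rho=1/(1-t)^2$ is feasible. ∎
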